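# Identifying Selection Bias from Four Values of the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A selected sample reflects both the population and the rule by which it was selected. Kaltenpoth and Vreeken [2023] showed that the two can be separated when the population is Gaussian and the rule is linear with Gaussian noise. We prove their theorem with a single limit. A ratio of four values of the observed density cancels the population exactly, and converges to the probability of selection. The argument is the same in every dimension, and a second use of the cancellation covers every normalization under which the theorem is true. We also treat noise of unknown distribution, and give short proofs of corrected versions of their two noiseless results.

## Introduction

When individuals enter a dataset with a probability that depends on their attributes, the observed density is proportional to a product of two unknown functions. To undo the selection, we have to factor this product.

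As an example, suppose that a university admits applicants whose weighted exam scores, plus an independent interview score, exceed a threshold. We see only the exam scores of admitted students, and do not even know how many applied. If the scores are Gaussian, Theorem 2 of Kaltenpoth and Vreeken [2023] says that the distribution we see determines both the applicant population and the admission rule.

We take this to be their main theorem. It is the one that handles noise, and it is the setting of their Gaussian experiments. Their other two theorems concern noiseless selection and, as we will see, need additional hypotheses.

Our proof does not compare two candidate models parameter by parameter. Instead, it writes the selection probability $w$ directly in terms of the observed density $q$. Under their normalization,

$$w(x)=\lim_{t\to\infty}\frac{q(x)\,q(x+2te_1)^3}{q(x+te_1)^3\,q(x+3te_1)}.$$

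We make three contributions.

1. **A one-limit proof:** We derive the theorem from this formula, using only that third differences of a quadratic vanish and that a distribution function tends to one.
2. **General normalizations and noise:** We extend the formula to selection in a completely unknown direction and, separately, to noise of unknown distribution.
3. **Noiseless selection:** We give counterexamples to the two noiseless theorems as stated, and prove corrected versions.

After fixing notation, we state our results in the Theory section. The Methods section contains the complete proof of the main theorem, which we then compare with earlier work. The supplementary results are proved in the appendix.

## Preliminaries

We first introduce our notation and then describe the selection model.

### Notation

Let $X$ take values in $\mathbb R^m$, with standard basis $e_1,\dots,e_m$. For $a=(a_0,\dots,a_m)$ we abbreviate $a^\top x=a_0+\sum_{i=1}^m a_ix_i$, and call $(a_1,\dots,a_m)$ the *slope* of $a$. The standard normal density and distribution function are $\varphi$ and $\Phi$. As in the original theorem, Gaussians have full support, so covariance matrices are positive definite. A parameter is *identifiable* if the observed distribution determines it.

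### Selection Bias

Let $X\sim N(\mu,\Sigma)$ have density $p$, let $\epsilon\sim N(0,1)$ be independent of $X$, and let $\zeta>0$. We observe the law $Q_{\mu,\Sigma,a,\zeta}$ of $X$ given $a^\top X+\zeta\epsilon>0$. By Bayes' rule, it has density

$$q(x)=\frac{p(x)\,w(x)}{C},\qquad w(x)=\Phi(a^\top x/\zeta),\qquad C=\int pw. \tag{1}$$

Since $q$ is continuous, the observed distribution determines its value at every point.

Multiplying $a$ and $\zeta$ by the same positive number changes nothing, so $a$ must be normalized. Kaltenpoth and Vreeken use $a_1=1$ as their example. We allow any choice of the following kind.

**Definition 1** (Normalization)**.** *A set $\mathcal A\subseteq\mathbb R^{m+1}$ is normalized if its elements have nonzero slope and no two distinct elements are positive multiples of each other.*

## Theory

We begin with the main theorem, then relax the assumption on the noise, and last consider selection without noise.

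### Identifiability for the Gaussian Family

**Theorem 1** (Identifiability under Gaussian noise; Kaltenpoth and Vreeken 2023, Theorem 2)**.** *Let $\mathcal A$ be normalized, for instance $\mathcal A=\{a:a_1=1\}$. Then $Q_{\mu,\Sigma,a,\zeta}$ determines $\mu$, $\Sigma$, $a\in\mathcal A$ and $\zeta>0$.*

Both conditions of Definition 1 are necessary. If the slope is zero, every $\zeta$ gives the same distribution. If $a$ and $ca$ both lie in $\mathcal A$ with $c>0$, then $(a,\zeta)$ and $(ca,c\zeta)$ give the same distribution.

### Beyond Gaussian Noise

When $a_1=1$, we need not know the distribution of the noise.

**Theorem 2** (Identifiability under unknown noise)**.** *Let $X\sim N(\mu,\Sigma)$, let $a_1=1$, and let $\epsilon$ be any real random variable independent of $X$. The law of $X$ given $a^\top X+\epsilon>0$ determines $\mu$, $\Sigma$, the slope of $a$, and the law of $a_0+\epsilon$.*

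Here it matters that the sign of $a_1$ is known. With logistic noise, two different Gaussians selected in opposite directions can yield the same observed distribution [Miao, Ding, and Geng 2016, Example 3].

### Noiseless Selection

Now let $P$ belong to a family $\mathcal M$, and suppose we observe $P(\cdot\mid a^\top X>0)$. Theorem 1 of Kaltenpoth and Vreeken [2023] asserts that $P$ and $a$ are identifiable if $\mathcal M$ is an exponential family and selection removes a fraction in $(0,1)$ of the mass. Their Theorem 3 asserts that $a$ is identifiable if this fraction lies in $(0,1/2)$ and each $P$ is preserved by some member of a set $J$ of bijections, any two of which agree only on a null set.

Read literally, both statements fail.

- In the family $\mathrm{Bin}(2,\theta)$, the rules $X>1/3$ and $X>2/3$ give the same distribution. Taking $\mathcal M=\{\mathrm{Bin}(2,1/2)\}$ and $J=\{x\mapsto2-x\}$, where the removed mass is $1/4$, also contradicts the invariance statement.
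- In the exponential family $p_\theta(x)\propto\varphi(x)e^{\theta\min(x,0)}$, the rule $X>0$ gives the half-normal distribution for every $\theta$.

Regularity of the support and of the sufficient statistic excludes these examples.

**Theorem 3** (Identifiability without noise)**.** *Suppose every $P\in\mathcal M$ has a density that is positive on a common connected open set $D\subseteq\mathbb R^m$ and zero elsewhere. Let $\mathcal A$ be normalized, with $0<P(a^\top X>0)<1$ for all $P\in\mathcal M$ and $a\in\mathcal A$. Then $a$ is identifiable. So is $P$, provided that $P\mapsto P(\cdot\mid a^\top X>0)$ is injective on $\mathcal M$ for each $a\in\mathcal A$. This proviso holds for every exponential family whose sufficient statistic is real analytic on $D$.*

Under this assumption on the support, no invariance is needed.

## Methods

We now prove Theorem 1 by recovering the parameters from $q$. We first treat $a_1=1$, and then an arbitrary normalization.

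### Finding the Selection Probability

For a positive function $f$ on $\mathbb R^m$, define

$$R_f(x,h)=\frac{f(x)\,f(x+2h)^3}{f(x+h)^3\,f(x+3h)}.$$

Every polynomial $g$ of degree at most two satisfies $g(0)-3g(1)+3g(2)-g(3)=0$, as one checks on $g(k)=1,k,k^2$. Applying this along the line $k\mapsto x+kh$ shows that

$$R_f\text{ is unchanged when }f\text{ is multiplied by the exponential of a quadratic.}\tag{2}$$

*Proof of Theorem 1 for $a_1=1$.* The factor $p/C$ in (1) is the exponential of a quadratic, so $R_q=R_w$ by (2). Since $w(x+te_1)=\Phi((a^\top x+t)/\zeta)\to1$ as $t\to\infty$,

$$R_q(x,te_1)=w(x)\,\frac{w(x+2te_1)^3}{w(x+te_1)^3\,w(x+3te_1)}\longrightarrow w(x).\tag{3}$$

Thus $q$ determines $w$. It therefore determines the probability density $p\propto q/w$, and hence $\mu$ and $\Sigma$. It also determines the affine function $\Phi^{-1}(w(x))=a^\top x/\zeta$, and hence, by the normalization, $a$ and $\zeta$. ∎

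### Finding the Direction of Selection

Under a general normalization, we do not know in advance a direction in which $w$ increases. We can simply try all coordinate directions and keep the smallest answer.

*Proof of Theorem 1 in general.* We claim that

$$w(x)=\min_{v\in\{\pm e_1,\dots,\pm e_m\}}\ \lim_{t\to\infty}R_q(x,tv),\tag{4}$$

with limits taken in $[0,\infty]$. Fix $x$ and $v$, and write $w(x+tv)=\Phi(s+\beta t)$. As the slope is nonzero, $\beta>0$ for at least one $v$. For every such $v$, the limit is $w(x)<1$, as in (3). If $\beta=0$, the ratio equals $1$.

It remains to show that the limit is infinite if $\beta<0$. Put $M=\Phi/\varphi$. For $u>0$, substituting $y=u+r/u$ in $\Phi(-u)=\int_u^\infty\varphi(y)\,dy$ gives the classical Mills ratio limit

$$uM(-u)=\int_0^\infty e^{-r-r^2/(2u^2)}\,dr\longrightarrow1\qquad(u\to\infty)$$

by monotone convergence. By (2), we may replace $\Phi$ with $M$ in $R_w$, so that

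$$R_q(x,tv)=\frac{M(s)\,M(s+2\beta t)^3}{M(s+\beta t)^3\,M(s+3\beta t)}\sim\frac38\,M(s)\,|\beta|\,t\longrightarrow\infty.$$

This proves (4). Hence $q$ determines $w$, and the parameters follow as before. ∎

## Related Work

The density (1) is known in statistics as the extended skew-normal density. Castro, San Martín, and Arellano-Valle [2013] study its identifiability through cumulants; see the account by Vila et al. [2024, Section 4.2]. After a change of parameters, the cumulants of order $r\ge3$ have the form $(\log\Phi)^{(r)}(\tau)\,\delta^{\otimes r}$. A proof along this route has to compute the generating function, solve for $\tau$ and $\delta$, and then return to the original parameters. Formula (3) needs none of these steps. For noiseless selection, Lee, Mehrotra, and Zampetakis [2024] use third moments to obtain efficient estimators.

Closest to our argument is the literature on nonignorable missing data. Miao, Ding, and Geng [2016, Theorem 1] identify a univariate Gaussian under a monotone selection rule with known link function. Their result comes in stages: the variance and absolute slope are identifiable, and the remaining parameters follow from a known sign or a tail condition. In their setting the selection rate $C$ is observed. Sportisse et al. [2021] treat Gaussian mixtures under probit selection, distinguishing cases by the signs of the slopes and using upper and lower bounds on $\Phi$. In contrast, (2) removes $\mu$, $\Sigma$ and the unknown $C$ at once, in any dimension, before a limit is taken.

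Both of our ingredients have a history. Looking where selection becomes certain is *identification at infinity* [Chamberlain 1986, Heckman 1990], used recently for count data by Morozov [2026]. Eliminating terms by finite differences of logarithms is standard in characterizations of the normal law [Kagan, Linnik, and Rao 1973]. Our contribution is to combine them into the inversion formulas (3) and (4), which we have not seen elsewhere.

We did not have access to the appendix of Kaltenpoth and Vreeken, the supplement of Miao, Ding, and Geng, or the full text of Castro, San Martín, and Arellano-Valle. Our comparison with these works rests on their stated results and on the account cited above.

## Discussion and Conclusion

We showed that noisy linear selection from a Gaussian is identifiable because a four-point ratio of the observed density does not depend on the population. For $a_1=1$, the proof uses no moments, tail estimates or case distinctions. Other normalizations require only the Mills ratio limit in addition, and the logistic example shows that some property of the noise is then indispensable.

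Our formulas concern the exact distribution. They evaluate the density far in its tails, so we do not propose them as estimators for finite samples.

## Appendix

### Proof of Theorem 2

The observed density is $pw/C$, where

$$w(x)=G\Big(\sum_{i=1}^m a_ix_i\Big),\qquad G(u)=\Pr(-a_0-\epsilon<u).$$

The function $G$ is left-continuous, with limits $0$ and $1$ at $-\infty$ and $+\infty$. In particular, $C>0$.

Suppose a second model, marked by primes, gives the same law, so that $pw/C=p'w'/C'$ almost everywhere. For any $x$, the open set $\{y:a^\top y<a^\top x,\ a'^\top y<a'^\top x\}$ contains $x-te_1$ for all $t>0$. We can therefore approach $x$ within this set through points where the equality holds. By left-continuity of $G$ and $G'$, it holds at $x$ too.

Call the common function $q$. For large $t$, the denominator of $R_q(x,te_1)$ is positive, and the computation (3) applies even if $w(x)=0$. Thus $w=w'$.

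Taking $x=ue_1$ gives $G=G'$, which identifies the law of $a_0+\epsilon$. Taking $x=ue_1+e_i$ gives $G(u+a_i)=G(u+a_i')$ for all $u$. As $G$ has different limits at $\pm\infty$, it is not periodic, so $a_i=a_i'$ for $i\ge1$. Finally, the polynomial $\log p-\log p'$ is constant on an open half-space where $w>0$, and hence everywhere. Both densities integrate to one, so $p=p'$. ∎

### Proof of Theorem 3

Suppose $(P,a)$ and $(P',a')$ give the same law. Comparing where the two densities are positive, we see that $D\cap\{a^\top x>0\}$ and $D\cap\{a'^\top x>0\}$ differ by a Lebesgue null set. The open set $\{x\in D:(a^\top x)(a'^\top x)<0\}$ is thus null, and therefore empty.

Since $0<P(a^\top X>0)<1$ and hyperplanes are null, $a^\top x$ takes both signs on $D$. By connectedness, the hyperplane $H=\{a^\top x=0\}$ meets $D$. Arbitrarily close to each point of $H\cap D$, the function $a^\top x$ takes both signs, so $a'^\top x$ must vanish at that point. An affine function that vanishes on a nonempty relatively open part of $H$ is a multiple of $a^\top x$. Hence $a'=ca$, where $c>0$ because $a'\ne0$ and the signs never disagree on $D$. By normalization, $a=a'$. The injectivity proviso then gives $P=P'$.

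Last, consider an exponential family $p_\theta(x)=h(x)\exp(\eta(\theta)^\top T(x)-A(\theta))$ with $T$ real analytic on $D$. If $P_\theta$ and $P_{\theta'}$ have the same law given $a^\top X>0$, then $(\eta(\theta)-\eta(\theta'))^\top T$ is constant almost everywhere on the nonempty open set $D\cap\{a^\top x>0\}$. By continuity and the identity theorem for analytic functions, it is constant on the connected set $D$. The two probability densities are therefore proportional, and so $P_\theta=P_{\theta'}$. ∎
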